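# $\ell_{1,p}$-Norm Regularization: Hardness of Verifying Error Bounds and of Approximating Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear convergence of first-order methods for $\ell_{1,p}$-regularized regression rests on an error bound condition. The condition always holds when $p\in[1,2]\cup\{\infty\}$, and it depends on the data when $p\in(2,\infty)$. We study how hard it is to recognize the good data. For each fixed $p\in(2,\infty)$, deciding whether a design matrix yields the error bound for all responses is hard for the universal theory of the reals, and is complete for it when $p$ is rational. For a single least squares instance, the question is at least as hard as linear feasibility with coefficients given by arithmetic circuits, and hence at least as hard as PosSLP and mean-payoff games. For each fixed $p\in(1,\infty)$, the latter lower bound also applies to finding a point within distance $1/4$ of the solution set, even if all data are quotients of polynomially bounded integers. Thus, unless those problems are solvable in polynomial time, no polynomial-time algorithm approximates the Group-Lasso coefficients to constant accuracy.

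## 1. Introduction

A standard way of selecting variables in groups is to solve

$$\min_{x\in\mathbb R^n}\ F(x):=h(Ax)+\sum_{J\in\mathcal J}\|x_J\|_p. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $h$ is a smooth convex loss, and $\mathcal J$ partitions the coordinates into groups. The *least squares instance* with response $b$ has $h(y)=\frac12\|y-b\|^2$. It is the Lasso for $p=1$ and the Group-Lasso for $p=2$ (Yuan & Lin, 2006).

The objective is usually not strongly convex, so linear rates for first-order methods are derived from an error bound (EB) condition. Zhou, Zhang, and So (2015) proved that this condition holds for all data if $p\in[1,2]\cup\{\infty\}$, and gave a counterexample for every other $p$. Later work treated other regularizers (Zhou & So, 2017), identified the EB condition with quadratic growth (Drusvyatskiy & Lewis, 2018), obtained Hölderian bounds for all $p$ (Lindstrom et al., 2022), and related primal and dual bounds (Li & Li, 2026).

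These results leave two questions open. The first, whose general form Zhou et al. raise in their introduction, is whether one can check the EB condition for given data. The second is whether the condition, when it holds, lets one approach a solution in polynomial time.

We prove computational lower bounds for both. They are stated in terms of the class $\forall\mathbb R$, which contains coNP, and the problem SuccinctLP of linear feasibility with circuit-encoded coefficients (see Section 2.3). For least squares instances with rational data and fixed $p$, the picture is as follows.

| Task | $p\in\{1,\infty\}$ | $p\in(1,2]$ | $p\in(2,\infty)$ |
|---|---|---|---|
| Given $A$, decide EB for all $b$ | always holds | always holds | **$\forall\mathbb R$-hard; complete for rational $p$** |
| Given $A$ and $b$, decide EB | always holds | always holds | **SuccinctLP-hard** |
| Find a point within $1/4$ of a solution | polynomial time | **SuccinctLP-hard** | **SuccinctLP-hard** |

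The bold entries are proved here. The polynomial-time entry follows from convex quadratic programming (Kozlov et al., 1980), and the remaining entries are due to Zhou et al. (2015).

The last row applies to every algorithm, and it includes the Group-Lasso. For that problem first-order methods converge linearly, and the optimal *value* can be approximated in time polynomial in the input length and the number of digits. The coefficients and the set of selected groups are nevertheless hard to compute.

All of these are worst-case statements. In the last two rows we prove neither NP-hardness nor a matching upper bound.

Several of our tools come from complexity theory. The closest earlier result is that of Tarasov & Vyalyi (2008), who evaluate arithmetic circuits with semidefinite programs. Problem (1) is more restrictive: it has no constraints, its groups are disjoint, and its dual is a projection onto a centrally symmetric set with non-empty interior. We take the distinction between nearly solving a problem and being near a solution from Etessami & Yannakakis (2010). The idea of multiplying tiny numbers with an arbitrary curved constraint is from Miltzow & Schmiermann (2024), and the encoding of games as linear programs with huge coefficients is from Schewe (2009) and Allamigeon et al. (2014). NP-hardness is known for checking sparse recovery conditions (Tillmann & Pfetsch, 2014) and for matrix $p$-norms (Hendrickx & Olshevsky, 2010). The barriers of Bastounis et al. (2021) for the Lasso arise from inexact input, whereas our inputs are exact.

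Throughout, $\|\cdot\|$ is the Euclidean norm and $d(x,\mathcal S)$ is the Euclidean distance to a set. The exponent $p\in(1,\infty)$ is fixed, and $q=p/(p-1)$. Constants, including those in $O(\cdot)$, may depend on $p$. We write $A_i$ for the $i$-th column of $A$ and $A_J$ for the submatrix of group $J$.

## 2. Preliminaries

### 2.1. Basic Setup

**Assumption 1** *The function $h:\mathbb R^m\to\mathbb R$ has a Lipschitz gradient and is strongly convex on compact convex sets. The solution set $\mathcal X$ of (1) is non-empty.*

Every least squares instance satisfies this assumption. We call $(A,\mathcal J)$ the *design* and associate with it the set

$$\mathcal D=\{u\in\mathbb R^m \mid \|A_J^Tu\|_q\le1\ \text{ for all }J\in\mathcal J\}.$$

A group $J$ is *active* at $u\in\mathcal D$ if $\|A_J^Tu\|_q=1$. Let $\mathcal A(u)$ be the set of active groups. For $J\in\mathcal A(u)$, put $g=A_J^Tu$ and define

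$$v_J(u)=\big(\mathrm{sgn}(g_i)|g_i|^{q-1}\big)_{i\in J},\qquad N_J(u)=A_Jv_J(u).$$

The *normal* $N_J(u)$ is the gradient of $\frac1q\|A_J^Tu\|_q^q$.

**Proposition 1** *Under Assumption 1, $\mathcal X$ is compact, and $Ax$ takes a single value $\bar y$ on $\mathcal X$. The vector $\bar u=-\nabla h(\bar y)$ lies in $\mathcal D$. A point $x$ lies in $\mathcal X$ if and only if $Ax=\bar y$, $x_J=t_Jv_J(\bar u)$ with $t_J\ge0$ for $J\in\mathcal A(\bar u)$, and $x_J=0$ for all other groups.*

*For a least squares instance, suppose that $u\in\mathcal D$ and*

$$b-u=\sum_{J\in\mathcal A(u)}t_JN_J(u),\qquad t\ge0. \tag{2}$$

*Then $\bar u=u$, and the points of $\mathcal X$ correspond to the solutions $t$ of (2).*

**Proof** The first part restates Propositions 1–3 of Zhou et al. (2015). For the second, set $x_J=t_Jv_J(u)$ on active groups and $x_J=0$ elsewhere. Then $b-Ax=u$ and $A_J^Tu\in\partial\|x_J\|_p$ for all $J$, so $x$ is optimal. □

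We identify each column $A_i$ with the linear form $u\mapsto\langle A_i,u\rangle$. A design can then be given as a list of tuples of linear forms, one tuple per group. Each tuple must have $\ell_q$-norm at most one on $\mathcal D$.

### 2.2. Error Bound Condition

Write $f(x)=h(Ax)$, let $P$ be the regularizer in (1), and let $R(x)=\mathrm{prox}_P(x-\nabla f(x))-x$.

**Definition 1** *The EB condition holds if $d(x,\mathcal X)$ is at most a constant multiple of $\|R(x)\|$ on some neighborhood of $\mathcal X$.*

By Corollary 3.6 of Drusvyatskiy & Lewis (2018) and the compactness of $\mathcal X$, this is equivalent to quadratic growth: for some $c>0$ and all $x$ near $\mathcal X$,

$$F(x)-\min F\ge c\,d(x,\mathcal X)^2. \tag{3}$$

### 2.3. Reference Problems

A *straight-line program* of length $N$ computes integers $c_0=1,c_1,\dots,c_N$. Each $c_i$ with $i\ge1$ is the sum, difference, or product of two earlier values. All values are bounded in absolute value by $2^{2^N}$. The problem PosSLP asks whether $c_N>0$. It is not known to be in NP, and the sum-of-square-roots problem reduces to it (Allender et al., 2009).

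**Definition 2** *An instance of SuccinctLP is an integer matrix $C$ whose entries are specified as values of a straight-line program. The question is whether $Cd>0$ holds componentwise for some real vector $d$.*

**Lemma 1** *PosSLP and deciding the winner of a mean-payoff game are polynomial-time reducible to SuccinctLP.*

A short proof of this essentially known fact is included in the supplementary material.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements. We use the $\exists\mathbb R$-complete problem ETR-INV (Abrahamsen et al., 2022): decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$, and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$.

## 3. A Criterion for the EB Condition

Both reductions rely on the same test. For $u\in\mathcal D$, let $Z(u)$ be the set of indices $i$ that belong to an active group and satisfy $\langle A_i,u\rangle=0$. Call $u$ *degenerate* if there is a vector $z\ne0$, supported on $Z(u)$, such that

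$$Az\in\mathrm{span}\{N_J(u)\mid J\in\mathcal A(u)\}.$$

**Proposition 2** *Let $p\in(2,\infty)$ and let Assumption 1 hold.*

*(a) If $\bar u$ is not degenerate, then the EB condition holds.*

*(b) Let $x^*\in\mathcal X$ and $\mathcal S=\{J\mid x_J^*\ne0\}$. Suppose that $z\ne0$ is supported on those indices of $Z(\bar u)$ that belong to groups in $\mathcal S$, and that $Az\in\mathrm{span}\{N_J(\bar u)\mid J\in\mathcal S\}$. Then the EB condition fails.*

The proof is in the supplementary material. It yields an exact description of the good designs.

**Corollary 1** *For $p\in(2,\infty)$, the following are equivalent:*

1. *The EB condition holds for every $h$ satisfying Assumption 1.*
2. *The EB condition holds for the least squares instance with every $b\in\mathbb R^m$.*
3. *The set $\mathcal D$ has no degenerate point.*

**Proof** Statement 1 contains statement 2, and statement 3 implies statement 1 by Proposition 2(a). If $u$ is degenerate, take $b=u+\sum_{J\in\mathcal A(u)}t_JN_J(u)$ with any $t_J>0$. By Proposition 1, Proposition 2(b) applies with $\mathcal S=\mathcal A(u)$, so statement 2 fails. □

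## 4. Hardness for a Single Instance

### 4.1. Arithmetic with Groups of Size Two

Reserve a coordinate $u_0$, whose intended value is $1$. A *block* takes two linear forms $\sigma,\tau$ as inputs. It has four new coordinates $u_{\varepsilon\varepsilon'}$, where $\varepsilon,\varepsilon'\in\{\pm1\}$, and four groups

$$\left(\tfrac14u_0+\varepsilon\sigma+\varepsilon'\tau,\ \ u_{\varepsilon\varepsilon'}\right).$$

Its *output* is the linear form $-\sum\varepsilon\varepsilon'u_{\varepsilon\varepsilon'}$. A *circuit* with parameter $\rho>0$ is a sequence of blocks in which each input is $\rho u_0$, an earlier output, or the sum or difference of two earlier outputs.

The *nominal point* of a circuit is obtained by setting $u_0=1$ and then giving each new coordinate the positive value that makes its group active. Let $\varphi(s)=(1-s^q)^{1/q}$. If the inputs of a block have small values $\sigma,\tau$, its output has the value

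$$\pi(\sigma,\tau)=-\int_{-\sigma}^{\sigma}\!\int_{-\tau}^{\tau}\varphi''\!\left(\tfrac14+s+s'\right)ds'\,ds
=\kappa\sigma\tau\big(1+O(|\sigma|+|\tau|)\big), \tag{4}$$

where $\kappa=-4\varphi''(1/4)>0$. The constant $\kappa$ cancels when numbers are represented as ratios. This gives the following lemma, proved in the supplementary material.

**Lemma 2** *There is a constant $\rho_0>0$ with the following property. From a straight-line program $c_0,\dots,c_N$ one can construct in polynomial time a circuit, with wiring independent of $\rho$, that has outputs $e=a_0,a_1,\dots,a_N$. For every $\rho\in(0,\rho_0]$, all inputs and outputs have absolute value at most $\rho$ at the nominal point, and*

$$e>0,\qquad |a_i/e-c_i|\le\rho,\qquad a_i^2/e\le\rho. \tag{5}$$

### 4.2. The Reduction

We use the circuit to make the normals of certain groups nearly proportional to the rows of $C$. One further group, modeled on the counterexample $A=[1,0]$ of Zhou et al. (2015), is selected exactly when $Cd>0$ is solvable.

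**Theorem 1** *Fix $p\in(1,\infty)$. A polynomial-time algorithm maps each instance of SuccinctLP to a least squares instance of (1), together with an index $i_*$, such that:*

*(i) All entries of $A$ and $b$ are quotients of integers bounded by a polynomial in the input length.*

*(ii) If the answer is yes, then $x_{i_*}\in[3/4,1]$ for every $x\in\mathcal X$. If the answer is no, then the whole group containing $i_*$ vanishes for every $x\in\mathcal X$.*

*(iii) For $p>2$, the EB condition holds if and only if the answer is no.*

**Proof** *Step 1: Scaling.* Let $C$ have $r$ columns and entries bounded by $B=2^{2^N}$. Put

$$\gamma=\frac1{8r},\qquad \beta=2(q-1)\gamma^{q-2}.$$

Both $\beta$ and $1/\beta$ are polynomially bounded in $r$. Choose a polynomially bounded integer $\Theta$ with $\beta(\Theta-1)\ge K_1r$, where $K_1$ is a large constant.

If $Cd>0$ is solvable, Cramer's rule gives a solution of $Cd\ge\mathbf 1$ with norm at most $(rB)^{r+1}$. Multiplying $C$ by $\Theta(rB)^{r+1}$ takes polynomially many further instructions. We may therefore assume that in the yes case

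$$Cd^*\ge\Theta\mathbf 1\quad\text{for some }d^*\text{ with }\|d^*\|\le1. \tag{6}$$

*Step 2: The instance.* Apply Lemma 2, and let $a_{ij}$ be the output representing $C_{ij}$. Append a block with inputs $e,e$ and call its output $\delta$. At the nominal point, $\kappa e^2/2\le\delta\le2\kappa e^2$.

Introduce coordinates $d\in\mathbb R^r$, $y\in\mathbb R$, and one coordinate $w_i$ per row of $C$. Define the tuple of $2r$ forms

$$\ell_i(d)=\big(\gamma u_0+a_{ij}-d_j,\ \ \gamma u_0-a_{ij}+d_j\big)_{j=1}^r.$$

Besides the groups of the circuit, the design contains:

- the singleton group $(u_0)$;
- a *calibration group* $(\ell_i(0),w_i)$ for each $i$;
- a *row group* $(\ell_i(d),w_i+y)$ for each $i$;
- the *switch group* $(u_0+y-\delta,\ 0)$, whose first index is $i_*$.

The number $n$ of columns does not depend on $\rho$. We take $1/\rho$ to be a sufficiently large integer polynomial in $n$. The response $b$ equals $4$ on the block coordinates and on the $w_i$, equals $0$ on $d$, and equals $1$ on $y$. On $u_0$ it equals $K_2n$, for a large integer constant $K_2$. Claim (i) is immediate.

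*Step 3: A candidate for $\bar u$.* Fix the circuit coordinates at the nominal point, and choose $w_i>0$ so that the calibration groups are active. The entries of $\ell_i(0)$ are positive and sum to $1/4$, so $w_i\in[3/4,1]$. Set

$$G_i(d,y)=\tfrac1q\big(\|\ell_i(d)\|_q^q+|w_i+y|^q-1\big),$$

and let $(d,y)$ solve

$$\min\ \tfrac12\|d\|^2+\tfrac12(1-y)^2\quad\text{s.t.}\quad G_i(d,y)\le0\ \ \forall i,\qquad \delta-2\le y\le\delta. \tag{7}$$

This defines a point $u\in\mathcal D$. Comparison with the feasible point $(0,0)$ gives

$$\|d\|^2\le2y,\qquad 0\le y\le\delta. \tag{8}$$

In particular, all entries of the row groups are positive at $u$.

The point $(0,-1/4)$ is strictly feasible in (7). Hence there are multipliers $t_i\ge0$ and $t_*\ge0$, vanishing on inactive constraints, such that

$$-d=\sum_it_i\nabla_dG_i(d,y),\qquad 1-y=t_*+\sum_it_i(w_i+y)^{q-1}. \tag{9}$$

It follows that $t_*\le1$ and $\sum_it_i=O(1)$.

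*Step 4: The multiplier of the switch group.* We have $G_i(0,0)=0$ and $\partial_yG_i(0,0)=w_i^{q-1}$. By (5),

$$-\partial_{d_j}G_i(0,0)=(\gamma+a_{ij})^{q-1}-(\gamma-a_{ij})^{q-1}
=\beta a_{ij}\big(1+O(r|a_{ij}|)\big)=\beta e\big(C_{ij}+O(r\rho)\big). \tag{10}$$

Suppose the answer is no. Then $(Cd)_i\le0$ for some $i$. Convexity of $G_i$, together with (8) and (10), gives

$$w_i^{q-1}y\le O(\beta er^2\rho)\,\|d\|\le O(\beta er^2\rho)\sqrt y.$$

Thus $y=O(\beta^2r^4\rho^2)e^2<\delta$, by the choice of $\rho$. The switch group is inactive and $t_*=0$.

Suppose the answer is yes. On the segment from $(0,0)$ to $(ed^*,\delta)$, the entries of $\ell_i$ are at least $\gamma/2$, so the Hessian of $G_i$ has norm $O(r)$. By (6) and (10),

$$G_i(ed^*,\delta)\le-\beta(\Theta-1)e^2+O(re^2)\le-4e^2,$$

provided $K_1$ is large enough. The solution of (7) minimizes the Lagrangian, and the optimal value is at least $\frac12(1-\delta)^2$. Evaluating the Lagrangian at $(ed^*,\delta)$ therefore gives $4e^2\sum_it_i\le e^2/2$. Since $w_i+y\le1$, equation (9) yields

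$$t_*\ge1-\delta-\tfrac18\ge\tfrac34.$$

These conclusions hold for every choice of multipliers in (9).

*Step 5: The candidate is $\bar u$.* We extend the multipliers to a solution of (2). The $d$- and $y$-components of (2) are exactly (9). The $w_i$-component reads

$$4-w_i=t_i'w_i^{q-1}+t_i(w_i+y)^{q-1},$$

where $t_i'$ belongs to the calibration group. The last term is at most $1$, so $0<t_i'=O(1)$.

The coordinates of a block enter other groups only through its output. Call the coefficient of this output in the expansion of $\sum_Jt_JN_J$ the *load* of the block. We process the blocks from last to first and show that all loads have absolute value at most $2$.

The switch group contributes $-t_*$ to one load. A calibration or row group contributes its multiplier times

$$(\gamma+s)^{q-1}-(\gamma-s)^{q-1},\qquad s=a_{ij}\ \text{ or }\ s=a_{ij}-d_j,$$

to the coefficient of $a_{ij}$. Each such contribution is $O(r\rho)$.

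Now consider a block with load $\Lambda\in[-2,2]$. Its four components of (2) are solved by

$$t_{\varepsilon\varepsilon'}=\frac{4-u_{\varepsilon\varepsilon'}+\varepsilon\varepsilon'\Lambda}{u_{\varepsilon\varepsilon'}^{\,q-1}}.$$

These multipliers are positive and $O(1)$. The block in turn gives its input $\sigma$ the coefficient

$$\sum_{\varepsilon,\varepsilon'}\varepsilon\,t_{\varepsilon\varepsilon'}\left(\tfrac14+\varepsilon\sigma+\varepsilon'\tau\right)^{q-1}.$$

For fixed $\Lambda$, this is a smooth function of $(\sigma,\tau)$. It vanishes at $(0,0)$, because $\sum\varepsilon=\sum\varepsilon'=0$. It is therefore $O(\rho)$, uniformly in $\Lambda$, and the same holds for $\tau$.

By backward induction, every load has absolute value at most $1+O(nr\rho)\le2$.

Finally, the groups treated so far contribute $O(n)$ to the $u_0$-component of (2), and their multipliers do not depend on $K_2$. For large $K_2$, that component is solved by a positive multiplier for the singleton $(u_0)$. Proposition 1 now gives $\bar u=u$.

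*Step 6: Conclusion.* Every $x\in\mathcal X$ supplies multipliers satisfying (9), and its switch block is $(t_*,0)$. Step 4 proves (ii).

Let $p>2$. In the no case, all entries of all active groups are positive, so $Z(\bar u)=\emptyset$ and Proposition 2(a) applies. In the yes case, Proposition 2(b) applies with $z$ the unit vector of the zero column in the switch group. This proves (iii). □

**Corollary 2** *Fix $p\in(1,\infty)$. For least squares instances, each of the following tasks is SuccinctLP-hard, even with data written in unary:*

1. *Finding $x$ with $d(x,\mathcal X)\le1/4$.*
2. *Deciding whether a given group is non-zero in some solution.*
3. *If $p>2$, deciding whether the EB condition holds.*

*A polynomial-time algorithm for any of them would put PosSLP and mean-payoff games in P.*

**Proof** For the first task, test whether $x_{i_*}>3/8$. The rest follows directly from Theorem 1 and Lemma 1. □

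## 5. Hardness for a Design

We now ask for a guarantee that holds for all responses, or equivalently for all losses.

**Theorem 2** *Fix $p\in(2,\infty)$. Deciding whether a rational design satisfies the EB condition for every least squares response $b\in\mathbb R^m$ is $\forall\mathbb R$-hard. It remains so under the promise that the condition either holds for every $b$ or fails on a non-empty open set of responses. If $p$ is rational, the problem is $\forall\mathbb R$-complete.*

The reduction passes through a comparison of two sums of $q$-th powers. The following lemma is proved in the supplementary material.

**Lemma 3** *Let $q\in(1,2)$. From an instance of ETR-INV one can compute in polynomial time a full-dimensional rational box $\mathcal B\subseteq[0,2]^k$, an integer $M$ in unary, a rational $\eta_0\in(0,1/20]$, and linear forms $\lambda_1^\pm,\dots,\lambda_K^\pm$ in $y=(y_0,\dots,y_k)$. Each form is a signed sum of at most five coordinates. The function*

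$$E(y)=\sum_{j=1}^K\big(1+\lambda_j^+(y)\big)^q-\sum_{j=1}^K\big(1+\lambda_j^-(y)\big)^q$$

*has the following properties.*

*(a) If the instance is infeasible, then $E(y_0,y_0\zeta)>0$ for all $\zeta\in\mathcal B$ and $0<y_0\le\eta_0$.*

*(b) If it is feasible, then some $\zeta\in\mathrm{int}\,\mathcal B$ satisfies $E(y_0,y_0\zeta)<0$ for all $0<y_0\le\min\{\eta_0,2^{-2^M}\}$.*

**Proof of Theorem 2** *Step 1: The design.* Take the data of Lemma 3 and set

$$\gamma=\frac1{4K},\qquad\eta=\min\left\{\eta_0,\frac{\gamma^2}{64}\right\}.$$

Since $q>1$, there is a polynomially bounded integer $T$ with $3^{-q^T}<\min\{\eta/2,2^{-2^M}\}$.

The coordinates of $u$ are $u_0$, $y$, $s_0,\dots,s_{T-1}$, $w$, and $w'$. We write $s_T$ for $y_0$ and define

$$B^\pm=\big(\gamma(u_0+\lambda_j^\pm(y))\big)_{j=1}^K.$$

The groups with more than one entry are:

- the *switch group* $\big(u_0,\ (w-w')/4\big)$;
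- the *comparison groups* $(B^+,w)$, $(B^-,w)$, and $(B^-,w')$;
- the *chain groups* $(s_i,\ u_0-s_{i+1})$ for $0\le i<T$.

We add singleton groups imposing, for all $i$ and $j$,

$$|y_j|\le\eta,\qquad |w|,|w'|\le1-\frac{\gamma^2}{16},\qquad |s_i|\le\frac12,\qquad |u_0-2s_i|\le1. \tag{11}$$

We also want the conditions

$$s_0\ge u_0/4,\qquad (y_1,\dots,y_k)\in y_0\mathcal B. \tag{12}$$

Write them as homogeneous linear inequalities $\mu(u)\le0$, using the facets of $\mathcal B$, and add the singleton $(u_0+\mu)$ for each. When $u_0=1$ and (11) holds, we have $|\mu|\le1$. Such a singleton is then feasible exactly when $\mu\le0$, and inactive when $\mu<0$.

*Step 2: Zero entries.* Let $u\in\mathcal D$. The switch group gives $|u_0|\le1$. If $u_0=1$, then $s_0\ge1/4$, and the chain groups give $s_i>0$ for all $i$ by induction. By symmetry, all $s_i$ are non-zero whenever $|u_0|=1$.

We claim that the only entry that can vanish in an active group is the second entry of the switch group. An active singleton has no zero entry. The other groups are checked as follows.

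In the switch group, the second entry has absolute value at most $1/2$. So the first entry is non-zero when the group is active.

In an active chain group, the second entry is non-zero because $|s_i|\le1/2$. If the first entry vanished, we would have $|u_0-s_{i+1}|=1$. But $u_0-s_{i+1}$ is the midpoint of $u_0$ and $u_0-2s_{i+1}$, which both lie in $[-1,1]$. This forces $|u_0|=1$ and $s_{i+1}=0$, a contradiction.

In an active comparison group, the last entry is non-zero because $\|B^\pm\|_q\le2K\gamma=1/2$. If an entry of $B^\pm$ vanished, then $|u_0|\le5\eta$, and so $\|B^\pm\|_q\le10K\gamma\eta<\gamma^2/16$. By (11) and the triangle inequality, the group would be inactive. This proves the claim.

When $u_0=1$, each entry of $B^-$ is at least $\gamma/2$. Since $q<2$, feasibility of $(B^-,w')$ implies $|w'|^2\le|w'|^q\le1-\gamma^2/4$. The same holds for $w$, so

$$|w|,|w'|\le1-\gamma^2/8. \tag{13}$$

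*Step 3: Infeasible instances.* Suppose that $u\in\mathcal D$ is degenerate. By Step 2, the switch group is active and $w=w'$. Hence $|u_0|=1$, and by symmetry we may take $u_0=1$.

The form $w-w'$ lies in the span of the active normals, so some active normal involves $w'$. The normal of the switch group is the form $u_0$, and the singleton bounding $w'$ is inactive by (13). Therefore $(B^-,w')$ is active.

Since $(B^+,w)$ is feasible and $w=w'$, we obtain $\|B^+\|_q\le\|B^-\|_q$, that is, $E(y)\le0$. But $0<y_0\le\eta_0$ and (12) holds. By Lemma 3(a), this is impossible for an infeasible instance. In that case Corollary 1 gives the EB condition for every $b$.

*Step 4: Feasible instances.* Take $\zeta$ from Lemma 3(b) and set

$$u_0=1,\qquad s_i=3^{-q^i},\qquad y=(s_T,s_T\zeta),\qquad w=w'=\big(1-\|B^-\|_q^q\big)^{1/q}.$$

The chain groups are inactive because $s_i^q+(1-s_i^q)^q<1$. The singletons are inactive by (13) and the choices of $T$ and $\zeta$. The group $(B^+,w)$ is inactive because $E(y)<0$.

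Thus $u\in\mathcal D$, and exactly three groups are active: the switch group, $(B^-,w)$, and $(B^-,w')$. Their normals $N_1,N_2,N_3$ are linearly independent. Moreover, $N_2-N_3$ is a positive multiple of the form $w-w'$. So $u$ is degenerate, and by Proposition 2(b) the EB condition fails for

$$b=u+t_1N_1+t_2N_2+t_3N_3,\qquad t_1,t_2,t_3>0. \tag{14}$$

All inequalities used above are strict. The argument therefore applies for $(y,s_0,\dots,s_{T-1})$ in an open subset of $\mathbb R^{m-3}$, with $u_0,w,w'$ given by the same formulas. Equation (14) then defines a continuous map from an open subset of $\mathbb R^m$ into $\mathbb R^m$. This map is injective, because $b$ determines $u$ by Proposition 1 and the three normals are independent. Its image is open by invariance of domain. This proves hardness, including the promise version.

*Step 5: Membership.* For fixed rational $q$, the relation $v_i=\mathrm{sgn}(g_i)|g_i|^{q-1}$ has a semialgebraic description of constant size. Put $g=A^Tu$. A degenerate point exists if and only if there are $u,v,z,\nu$ satisfying these relations together with

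$$\langle g_J,v_J\rangle\le1,\qquad \big(1-\langle g_J,v_J\rangle\big)\big(\nu_J^2+\|z_J\|^2\big)=0\qquad(J\in\mathcal J),$$

$$g_iz_i=0\quad(1\le i\le n),\qquad \|z\|^2=1,\qquad Az=\sum_J\nu_JA_Jv_J.$$

This is an existential sentence of polynomial size. Corollary 1 places the problem in $\forall\mathbb R$. □

## 6. Convergence Rates of First-Order Methods

Theorem 1 also concerns the actual behavior of the proximal gradient method

$$x^{k+1}=\mathrm{prox}_{\alpha_kP}\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad 0<\inf_k\alpha_k\le\sup_k\alpha_k<\|A\|^{-2}. \tag{15}$$

**Corollary 3** *Fix $p\in(2,\infty)$. It is SuccinctLP-hard to distinguish between least squares instances of the following two kinds:*

*(a) Method (15) converges R-linearly from every initial point.*

*(b) From some initial point, method (15) satisfies $d(x^k,\mathcal X)\ge c\,(k+1)^{-1/(p-2)}$ for some $c>0$ and all $k$.*

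**Proof** Consider the instances of Theorem 1. In the no case the EB condition holds, which implies (a) (Zhang et al., 2013).

In the yes case, pick $x^*\in\mathcal X$. Let $x^0$ agree with $x^*$ except that the variable of the zero column in the switch group $J$ equals $1/4$. Let $z_k$ be that variable at iteration $k$.

Each iteration is non-expansive and fixes $x^*$. Hence $\|x^k-x^*\|\le1/4$ and $\|x_J^k\|_p\ge1/2$. The optimality condition of the proximal step gives $z_{k+1}>0$ and

$$0\le z_k-z_{k+1}=\alpha_k\left(\frac{z_{k+1}}{\|x_J^{k+1}\|_p}\right)^{p-1}\le\alpha_k(2z_{k+1})^{p-1}.$$

By the mean value theorem, $z_{k+1}^{2-p}-z_k^{2-p}\le(p-2)2^{p-1}\alpha_k$. Summing over $k$ and using $d(x^k,\mathcal X)\ge z_k$ proves (b). □

## 7. Supplementary Material

### 7.1. Proof of Lemma 1

For PosSLP, take $C=(1,c_N)^T$.

Mean-payoff games reduce in polynomial time to the max-atom problem (Möhring et al., 2004; Atserias & Maneva, 2011). It asks whether constraints $\xi_i\le\max\{\xi_j,\xi_k\}+c$, with integers $c$ given in binary, have a solution $\xi\in\mathbb Z^r$.

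Put $W=2^r$. Require $d>0$, and replace each constraint by

$$d_i<W^c(d_j+d_k).$$

After clearing denominators, repeated squaring computes all coefficients. If $\xi$ solves the max-atom system, then $d_i=W^{\xi_i}$ solves the linear one.

Conversely, given $d$, put $\xi_i=\log_Wd_i$. Then $\xi_i<\max\{\xi_j,\xi_k\}+c+1/r$. In each constraint, keep an index attaining the maximum. This gives a system of difference constraints in which every simple cycle has weight greater than $-1$. The weights are integers, so no cycle is negative, and shortest paths give an integer solution. □

### 7.2. Proof of Proposition 2

Put $g=A^T\bar u$ and $\Delta_J(x_J)=\|x_J\|_p-\langle g_J,x_J\rangle$. By Proposition 1,

$$F(x)-\min F=\big[h(Ax)-h(\bar y)+\langle\bar u,Ax-\bar y\rangle\big]+\sum_J\Delta_J(x_J). \tag{16}$$

In this proof, $c>0$ denotes a constant that may depend on the instance and change between lines.

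(a) Work in a bounded convex neighborhood of $\mathcal X$. The bracket in (16) is at least $c\|Ax-\bar y\|^2$. For an inactive group, $\Delta_J(x_J)\ge(1-\|g_J\|_q)\|x_J\|_p\ge c\|x_J\|^2$.

For an active group, let $I=J\setminus Z(\bar u)$, and let $v$ be the restriction of $v_J(\bar u)$ to $I$. Then $\Delta_J(x_J)\ge\psi(x_I)$, where

$$\psi(\xi)=\|\xi\|_p-\langle g_I,\xi\rangle.$$

This function is non-negative and positively homogeneous, and it vanishes exactly on $\mathbb R_+v$. All entries of $v$ are non-zero and $\|v\|_p=1$. Hence $\psi$ is smooth near $v$, with

$$\nabla^2\psi(v)=(p-1)\big(\mathrm{diag}(|v_i|^{p-2})-g_Ig_I^T\big).$$

By the Cauchy–Schwarz inequality, this matrix is positive semidefinite with kernel $\mathbb Rv$. Taylor's theorem and compactness give $\psi(\xi)\ge c\,d(\xi,\mathbb R_+v)^2$ on the unit sphere. Homogeneity extends the estimate to bounded sets.

Let $\mathcal K$ be the polyhedral cone of points that vanish on inactive groups and satisfy $x_I\in\mathbb R_+v$ in each active group. Coordinates in $Z(\bar u)$ are unrestricted. By (16) and Hoffman's bound (Hoffman, 1952),

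$$F(x)-\min F\ge c\big(\|Ax-\bar y\|^2+d(x,\mathcal K)^2\big)\ge c\,d\big(x,\ \mathcal K\cap\{x'\mid Ax'=\bar y\}\big)^2.$$

Take a point in the last set and let $z$ be its part on $Z(\bar u)$. Subtracting any solution shows that $Az$ lies in the span of the active normals. Since $\bar u$ is not degenerate, $z=0$. The last set therefore equals $\mathcal X$, and (3) holds.

(b) Write $Az=\sum_{J\in\mathcal S}\nu_JN_J$ and $x_J^*=t_Jv_J$. For small $s>0$, define

$$x_J(s)=(t_J-s\nu_J)v_J+sz_J\quad(J\in\mathcal S),$$

and let $x_J(s)=0$ otherwise. Then $Ax(s)=\bar y$. The supports of $v_J$ and $z_J$ are disjoint, and $t_J>0$, so

$$\Delta_J(x_J(s))=\big((t_J-s\nu_J)^p+s^p\|z_J\|_p^p\big)^{1/p}-(t_J-s\nu_J)=O(s^p).$$

All solutions vanish on $Z(\bar u)$, so $d(x(s),\mathcal X)\ge s\|z\|$. Since $p>2$, inequality (3) fails. □

### 7.3. Proof of Lemma 2

Choose $\rho_0\le1/16$ so that $2\kappa\rho_0\le1/2$ and the relative error in (4) is at most $1/2$ whenever $|\sigma|,|\tau|\le\rho_0$.

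Starting from $\rho u_0$, apply $L$ blocks in succession, each with both inputs equal to the preceding value. Since $0<\pi(s,s)\le2\kappa s^2$ for $0<s\le\rho_0$, the final value $e_0$ satisfies

$$0<e_0\le2^{1-2^L}\rho.$$

We then proceed in stages. Stage $j$ holds outputs $a_0=e,a_1,\dots,a_j$, starting with $e=e_0$ at stage $0$. To obtain stage $j+1$, replace each $a_i$ by $\pi(a_i,e)$. Also append $\pi(a_i,a_k)$ if $c_{j+1}=c_ic_k$, or $\pi(a_i\pm a_k,e)$ if $c_{j+1}=c_i\pm c_k$. All inputs are taken from stage $j$. The value $e$ stays in $(0,e_0]$.

Let $B=2^{2^N}$, and let $E_j=\max_i|a_i/e-c_i|$ at stage $j$. Thus $E_0=0$. Suppose that $E_j\le1$ and $4B^2e_0\le\rho$. The inputs of each new block satisfy $|\sigma|,|\tau|\le4Be\le\rho$. If $c$ is the integer that the block should represent, then

$$|\sigma\tau/e^2|\le4B^2,\qquad |\sigma\tau/e^2-c|\le3BE_j.$$

By (4),

$$\frac{\pi(\sigma,\tau)}{\pi(e,e)}=\frac{\sigma\tau}{e^2}\big(1+O(Be_0)\big).$$

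Consequently $E_{j+1}\le3BE_j+O(B^3e_0)$, and so $E_{j+1}=O\big((3B)^{N+3}e_0\big)$.

Since $(N+3)\log_2(3B)=O(4^N)$, a choice $L=2N+O(1)$ makes this bound at most $\rho$ and ensures $4B^2e_0\le\rho$. The induction therefore covers all stages. At each stage $|a_i|\le2Be\le\rho$ and $a_i^2/e\le4B^2e\le\rho$. The circuit has $O(N^2)$ blocks. □

### 7.4. Proof of Lemma 3

Let the instance have $r\ge2$ variables, and let $Q_0(\xi)$ be the sum of the squared residuals of its equations. This is an integer polynomial of degree at most four. Let $H\ge6r$ bound its coefficients in absolute value.

By Theorem 1 of Jeronimo et al. (2013), the minimum of $Q_0$ on $[1/2,2]^r$ is either zero or at least $(16H4^r)^{-r8^r}$. Choose a polynomially bounded integer $L$ such that this number exceeds $2^{-2^L}$.

We turn feasibility into a strict inequality by repeated squaring, in the spirit of Schaefer & Štefankovič (2017). On $\mathcal B=[1/2,2]^r\times[0,1/8]^{L+1}$, define

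$$Q(\xi,\theta)=Q_0(\xi)+16\sum_{i=0}^{L-1}(\theta_{i+1}-\theta_i^2)^2-\theta_L^2.$$

If the instance is feasible, a solution $\xi$ together with $\theta_i=8^{-2^i}$ gives $Q=-8^{-2^{L+1}}$. By continuity, some interior point $\zeta$ of $\mathcal B$ has $Q(\zeta)\le-\frac12\,8^{-2^{L+1}}$.

Conversely, suppose that $Q<0$ at a point of $\mathcal B$. Then $\theta_L>0$ and $|\theta_{i+1}-\theta_i^2|<\theta_L/4$ for all $i$. If $\theta_{i+1}\ge\theta_L$, it follows that

$$\theta_i^2\ge\tfrac34\theta_{i+1},\qquad \theta_i\ge8\theta_i^2\ge\theta_L.$$

Backward induction gives $2\theta_{i+1}\le(2\theta_i)^2$ for all $i$, and hence $2\theta_L\le4^{-2^L}$. Thus $Q_0(\xi)<\theta_L^2<2^{-2^L}$, so the instance is feasible. For an infeasible instance, therefore, $Q\ge0$ on $\mathcal B$.

Now write $Q$ as a sum of $S$ monomials with coefficients $\pm1$, allowing repetitions. The number $S$ is polynomially bounded. Homogenize each monomial to degree four using $y_0$.

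For $l\in\{4,5\}$, $y=(y_0,y_0\zeta)$, $\zeta\in\mathcal B$, and $0<y_0\le1/20$, we have

$$\sum_{\varepsilon\in\{\pm1\}^l}\varepsilon_1\cdots\varepsilon_l\Big(1+\sum_{j=1}^l\varepsilon_jy_{i_j}\Big)^q
=\kappa_l\,y_{i_1}\cdots y_{i_l}\big(1+O(y_0^2)\big), \tag{17}$$

where $\kappa_l=2^lq(q-1)\cdots(q-l+1)$. Indeed, the left side is the integral of the $l$-th derivative of $s\mapsto(1+s)^q$, evaluated at $s_1+\dots+s_l$, over the box $\prod_j[-y_{i_j},y_{i_j}]$. The linear Taylor term integrates to zero by symmetry. Since $1<q<2$, we have $\kappa_4>0>\kappa_5$.

Add (17) over the homogenized monomials with their signs, and subtract (17) for $y_0^5$. Separating positive and negative terms gives a function $E$ of the required form, with $K=8S+16$ and

$$E(y_0,y_0\zeta)=\kappa_4y_0^4Q(\zeta)+|\kappa_5|y_0^5+O(Sy_0^6).$$

Take $\eta_0=c/S$ for a sufficiently small rational constant $c$. Then, for $0<y_0\le\eta_0$,

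$$0<E(y_0,y_0\zeta)-\kappa_4y_0^4Q(\zeta)\le2|\kappa_5|y_0^5.$$

The left inequality proves (a). The right inequality proves (b) with $M=L+O(1)$. □
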